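\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}

\title{Simple Weights Require Superpolynomial Rank for\\ Relative Error Low-Rank Approximation}
\author{Claude}
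\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{weighted low-rank approximation}, the input is a matrix $A\in\R^{n\times n}$ and a non-negative weight matrix $W$, and we seek a rank-$k$ matrix $L$ of small cost $\norm{W\circ(A-L)}_F^2$. Musco, Musco, and Woodruff showed that if $W$ is a binary mask with an $R$-bit one-sided communication protocol, then any constant additive error can be achieved in polynomial time with output rank $k\cdot 2^{O(R)}$. They asked whether such bicriteria algorithms can achieve relative error, and whether they extend to simple real weights, such as weights of rank $r$.

We show that relative error is out of reach in both settings, for every polynomial bound on the output rank. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial time algorithm comes within any $\poly(n)$ factor of the optimal cost using rank $\poly(k,r,\log n)$. This holds even when a non-negative rank-$r$ factorization of $W$ is part of the input. Unless $\mathsf{NP}$ has randomized quasi-polynomial time algorithms, rank $2^{(\log kr)^{3/2-\gamma}}$ does not suffice for any $\gamma>0$. For binary masks we rule out rank $\poly(k,2^R,\log n)$, even when an exact rank-$k$ completion exists. This is an NP-hardness result when the output has polynomially bounded entries, and it holds for arbitrary outputs if there are pseudorandom functions in $\mathsf{NC}^1$.

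The proofs embed a two-player search problem into a mask that is cheap to recognize, but whose low-rank completions solve the search problem. They do not use the PCP theorem.
\end{abstract}

\section{Introduction}

The singular value decomposition gives the best low-rank approximation of a matrix when all entries count equally. Often they do not, because some entries are noisier than others or are missing altogether. This leads to the following problem.

\begin{problem}[Weighted and Masked Low-Rank Approximation]\label{prob:main}
Given $A\in\R^{n\times n}$, non-negative $W\in\R^{n\times n}$, and an integer $k$, find $L$ of rank at most $k$ minimizing
$$\cost(L)=\norm{W\circ(A-L)}_F^2,$$
where $\circ$ is the entrywise product. We write $OPT$ for the infimum. A binary $W$ is called a \emph{mask}.
\end{problem}

Problem \ref{prob:main} is NP-hard already for $k=1$ \cite{GG11}. There are two standard ways to relax it. One is to assume that $W$ is simple. The other is to allow a \emph{bicriteria} solution, whose rank $k'$ exceeds $k$ but whose cost is still compared to $OPT$. This paper studies what the two relaxations can achieve together.

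\subsection{Existing Work}

Razenshteyn, Song, and Woodruff \cite{RSW16} measure the simplicity of $W$ by its rank $r$. They give a $(1+\epsilon)$-approximation in time $n^{O(k^2r/\epsilon)}$, and a conditional $2^{\Omega(r)}$ time lower bound for algorithms that must output rank $k$.

Musco, Musco, and Woodruff \cite{MMW21} avoid exponential time by allowing a larger rank. Let $R(W)$ be the one-sided randomized communication complexity of a mask $W$ (Definition \ref{def:R}). Their main theorem implies that for every constant $\epsilon>0$, the best approximation $L$ of $A\circ W$ with rank $k'=k\cdot2^{O(R(W))}$ satisfies
\begin{equation}\label{eq:additive}
\cost(L)\le OPT+\epsilon\norm{A}_F^2 .
\end{equation}
They ask for relative error in place of \eqref{eq:additive}, and for polynomial time bicriteria algorithms for simple real weights.

Later work comes close from two directions. Bhaskara, Ruwanpathirana, and Wijewardena \cite{BRW21} handle real weights, with additive error and a rank that depends on the norm of the optimal solution. Woodruff and Yasuda \cite{WY24} obtain relative error for rank-$r$ weights in polynomial time, by taking a rank-$kr$ approximation of $W\circ A$ and dividing it entrywise by $W$. Their output has only $O(nkr)$ parameters, but it need not have low rank.

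Bicriteria lower bounds for matrix completion with bounded entries were proved by Hardt, Meka, Raghavendra, and Weitz \cite{HMRW14} and by Chawin and Haviv \cite{CH25}. Their masks come from graph coloring and contain large identity submatrices. Thus $r$ and $2^{R(W)}$ are far larger than the ranks that these results exclude, and they leave open the case of simple weights.

\subsection{Our Contributions}

The results above suggest the following question:
\begin{center}
\emph{Can relative error be achieved in polynomial time with an output rank\\ that is polynomial in $k$ and in the complexity of the weights?}
\end{center}

\paragraph{Main Results:}
We show that it cannot, whether complexity means $\rank(W)$ or $2^{R(W)}$. In our hard instances the relevant measure is at most $k$, and so is $\log n$. Excluding rank $k^C$ for every constant $C$ therefore excludes every polynomial in these parameters.

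\begin{theorem}[Low-Rank Weights]\label{thm:weights}
Let $C\ge1$ be a constant. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial time algorithm, given binary $A$, an integer $k$, and a positive integer matrix $W$ of rank at most $k$, outputs $L$ with
$$\rank(L)\le k^C\qquad\text{and}\qquad\cost(L)\le n^C\cdot OPT .$$
This holds even if $W$ has entries bounded by $\poly(n)$ and is given as a sum of at most $k$ non-negative rank-one matrices. Unless $\mathsf{NP}$ has randomized quasi-polynomial time algorithms, $k^C$ may be replaced by $2^{(\log k)^{3/2-\gamma}}$ for any constant $\gamma>0$.
\end{theorem}

Theorem \ref{thm:weights} places no restriction on the entries of $L$. For masks, we first give a lower bound for outputs with bounded entries, the setting of the lower bounds in \cite{HMRW14,MMW21,CH25}.

\begin{theorem}[Low-Communication Masks]\label{thm:bounded}
Let $C\ge1$ be a constant. Consider binary $A,W$ with $2^{R(W)}\le k$, for which some rank-$k$ matrix with entries in $[-k,k]$ has cost $0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial time algorithm outputs, on all such inputs, a matrix $L$ with entries in $[-n^C,n^C]$ and
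$$\rank(L)\le k^C\qquad\text{and}\qquad\cost(L)\le n^{-2}.$$
\end{theorem}

A standard cryptographic assumption removes the bound on the entries.

\begin{theorem}[Low-Communication Masks, Arbitrary Outputs]\label{thm:prf}
Let $C\ge1$ be a constant. Consider binary $A,W$ with $2^{R(W)}\le k$, for which some binary rank-$k$ matrix has cost $0$. If there are pseudorandom functions in $\mathsf{NC}^1$ (Assumption \ref{as:prf}), then no polynomial time algorithm outputs, on all such inputs, a matrix $L$ with $\rank(L)\le k^C$ and $\cost(L)\le n^{-2}$.
\end{theorem}

Since $OPT=0$ in these two theorems, they exclude every multiplicative approximation factor. Both hold even if the protocol for $W$ is part of the input.

\subsubsection{Consequences and Scope}

Theorem \ref{thm:weights} shows that the output format of \cite{WY24} is essential. A near-optimal solution with $O(nkr)$ parameters can be found in polynomial time, but one of rank $\poly(k,r)$ cannot. Theorem \ref{thm:prf} shows that the additive term in \eqref{eq:additive} is essential as well. Its proof also shows that shrinking this term has a polynomial price.

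\begin{corollary}\label{cor:eps}
Under Assumption \ref{as:prf}, for every constant $C$, no algorithm running in time $\poly(n/\epsilon)$ achieves \eqref{eq:additive} for all masks with rank $(k\cdot2^{R(W)})^C\cdot\epsilon^{-1/100}$.
\end{corollary}

In all of our instances $k$ grows with $n$, and the weights are built for the reduction. We claim no hardness for constant $k$, or for specific patterns such as diagonal and banded masks.

\subsection{Our Techniques}

\subsubsection{From Search Problems to Masks}

Suppose that Alice holds $x$, Bob holds $y$, and the pair $(x,y)$ is known to fail at least one of $t$ simple tests. Suppose also that some secret would let them find a failed test cheaply. We want a mask that is cheap to recognize without the secret, but hard to complete without it.

We give the players additional inputs $a,a'$ and let the data matrix be $F(a,a')$, for a fixed matrix $F$ of large rank $K$. We take $F$ to be the list-non-equality function of Mehlhorn and Schmidt \cite{MS82}, whose rank far exceeds its rectangle cover number. To each test $v$ we attach a Reed--Solomon fingerprint $F_v$ of $F$. Each $F_v$ has low rank, and at any one entry only a few of the $F_v$ are wrong. The mask reveals an entry exactly when \emph{every failed test has a correct fingerprint}.

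With the secret, the players find a failed test $v$ and output $F_v(a,a')$, which gives a low-rank completion. To recognize the mask, they need only check the few tests with wrong fingerprints, and this needs no secret. Conversely, we show that any completion of rank less than $K$ solves the search problem in an algebraic sense. It splits the all-ones matrix into low-rank pieces, each of which points to a small set containing a failed test. These splittings are a robust form of G\'al's characterization of span programs \cite{Gal01}.

\subsubsection{From Samples to Dense Sets}

The essential content of such a splitting is $\poly(K)$ real numbers, however many inputs $x,y$ there are. As in Occam's razor \cite{BEHW87}, a splitting for a random sample of $\poly(K)$ inputs therefore extends to most inputs. This lets us use search problems with exponentially large domains.

Applied to the Karchmer--Wigderson game \cite{KW90}, the same counting turns a completion algorithm into a natural proof \cite{RR97} against small formulas. This gives Theorem \ref{thm:prf}.

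\subsubsection{From 3-SAT to Search Problems}

For NP-hardness, the secret is a satisfying assignment. The idea that a witness can make a contradiction easy to locate comes from the hardness of automating proof systems \cite{AR08,AM20}. Cavalar, de Rezende, Gray, and Santhanam \cite{CdRGS26} recently combined it with lifting to prove ETH-based hardness of learning monotone circuits. We need a polynomial time reduction that is sound against real low-rank matrices, and we use a different construction.

We start from a space $\cM$ of matrices over a finite field. It contains a rank-one matrix $zz^T$ if the formula is satisfiable, and no nonzero low-rank matrix otherwise. Such spaces were constructed by Guruswami, Ren, and Tang \cite{GRT26}, building on Khot and Saket \cite{KS14}. Our tests assert that $\ell\ell^T$ lies in a certain coset of $\cM^\perp$, where $\ell$ is shared additively between the players. Given $z$, this would make $\langle z,\ell\rangle^2$ a non-square, and a telescoping sum locates a failed test. If the formula is unsatisfiable, we use the small bias of high-rank quadratic forms, in the spirit of \cite{KS14}, to build a linear functional under which every small set of tests appears to pass.

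\subsection{Road Map}
\begin{description}
\item[Section \ref{sec:pre}] fixes notation and states three standard facts.
\item[Section \ref{sec:mask}] constructs and analyzes the masks, and proves Theorem \ref{thm:prf} and Corollary \ref{cor:eps}.
\item[Section \ref{sec:np}] gives the reduction from 3-SAT, and proves Theorems \ref{thm:weights} and \ref{thm:bounded}.
\item[Section \ref{sec:open}] lists open questions.
\end{description}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Conventions}

Logarithms are in base $2$. We write $J$ for an all-ones matrix and $\norm{M}_\infty$ for the largest absolute value of an entry of $M$. ``Rank-$k$'' means rank at most $k$. A \emph{rectangle} is the indicator matrix of a product set. The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients.

Algorithms may be randomized and must succeed with probability $2/3$. They output rational matrices, whose rank and cost can be checked in polynomial time. On inputs that violate a promise, we stop an algorithm when its time bound expires. We assume without loss of generality that $C$ is an integer.

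\subsection{Communication and Cryptographic Models}

\begin{definition}[One-Sided Communication Complexity]\label{def:R}
Let $W$ be binary, with Alice holding a row $i$ and Bob a column $j$. Then $R(W)$ is the least number of bits used by a public coin protocol that never accepts when $W_{ij}=0$ and accepts with probability at least $1/2$ when $W_{ij}=1$.
\end{definition}

In the notation of \cite{MMW21} this is $R^{1\text{-}sided}_{1/2}(\neg f)$, where $f$ is the function computed by $W$. Repeating the protocol $\lceil\log(1/\epsilon)\rceil$ times reduces the error to $\epsilon$.

\begin{assumption}[Pseudorandom Functions in $\mathsf{NC}^1$]\label{as:prf}
There is a constant $c_0\ge1$ and, for every $\kappa$, a distribution over functions $\{0,1\}^\kappa\to\{0,1\}$ with De Morgan formulas of size at most $\kappa^{c_0}$, such that no $\poly(\kappa)$ time oracle algorithm distinguishes this distribution from a uniformly random function with constant advantage.
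\end{assumption}

This follows from the decisional Diffie--Hellman assumption, and from the hardness of factoring Blum integers \cite{NR04}. We use it only for Theorem \ref{thm:prf} and Corollary \ref{cor:eps}.

\subsection{Standard Tools}

\begin{fact}[Sign Patterns \cite{War68}; see \cite{Alo95}]\label{fact:warren}
If $M\ge N$, then $M$ real polynomials of degree at most $d$ in $N$ variables take at most $(8edM/N)^N$ sign patterns in $\{-,0,+\}^M$.
\end{fact}

\begin{fact}[Barycentric Spanners \cite{AK08}]\label{fact:spanner}
Every finite set $U\subseteq\R^d$ has a subset of size at most $d$, called a \emph{spanner}, such that each member of $U$ is a linear combination of the subset with coefficients in $[-1,1]$.
\end{fact}

Indeed, choose from $U$ a basis of its span with maximum volume, and apply Cramer's rule.

\begin{fact}[Gauss Sums]\label{fact:gauss}
Let $q$ be an odd prime and $\omega=e^{2\pi i/q}$. Let $p(\ell)=\ell^TE\ell+\langle g,\ell\rangle$ on $\F_q^m$, with $E$ symmetric. Then $|\E_\ell\,\omega^{p(\ell)}|\le q^{-\rank(E)/2}$.
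\end{fact}

Indeed, $|\E_\ell\omega^{p(\ell)}|^2=\E_{\ell'}\big[\omega^{p(\ell')}\E_\ell\omega^{2\ell^TE\ell'}\big]$, and the inner expectation vanishes unless $E\ell'=0$.

\section{Low-Communication Masks from Search Problems}\label{sec:mask}

Fix integers $b\ge3$ and $t\ge1$ and a prime $q\ge4bt$. We identify $[t]$ with a subset of $\F_q$, and set
\begin{equation}\label{eq:params}
k=q^{6b^2}\qquad\text{and}\qquad K=q^{b^3}=k^{b/6}.
\end{equation}
Our instances will have a gap between rank $k$ and rank $K$. Note that $K\ge13^{27}$, so a factor of $K$ absorbs each of the absolute constants below.

\begin{definition}[Test System]\label{def:tests}
A \emph{test system} consists of a finite set $G$ and $t$ tests. Test $v\in[t]$ has a map $\tau_v:G\to\F_q^3$, and each pair $(x,y)\in G\times G$ \emph{passes} or \emph{fails} it in a way that depends only on $\tau_v(x)$ and $\tau_v(y)$. A pair passes a set $S\subseteq[t]$ if it passes every test in $S$.
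\end{definition}

\begin{definition}[Tiling, cf.\ \cite{Gal01}]
For $X,Y\subseteq G$, a \emph{tiling} of $X\times Y$ consists of real $X\times Y$ matrices $P_1,\dots,P_t$ with $\sum_vP_v=J$, such that $P_v(x,y)=0$ whenever $(x,y)$ passes test $v$. Its \emph{size} is $\sum_v\rank(P_v)$.
\end{definition}

\subsection{The Construction}

Let $\cA$ be the set of tuples $a=(a_1,\dots,a_b)$ in which each $a_j$ is a vector of $b$ univariate polynomials over $\F_q$ of degree less than $b$. Thus $|\cA|=K$, and evaluating $a_j$ at $v$ gives a vector $a_j(v)\in\F_q^b$. Define binary $\cA\times\cA$ matrices $F$ and $F_1,\dots,F_t$ by
$$F(a,a')=1\iff a_j\ne a'_j\text{ for all }j,\qquad\quad F_v(a,a')=1\iff a_j(v)\ne a'_j(v)\text{ for all }j.$$
Let $S(a,a')=\{v\in[t]:F_v(a,a')\ne F(a,a')\}$. We use three properties.
\begin{enumerate}
\item[(F1)] $F$ is invertible and $\norm{F^{-1}}_2\le1$. Indeed, $F$ is the $b$-fold tensor power of the matrix $J-I$ of order $q^{b^2}$, whose eigenvalues are $q^{b^2}-1$ and $-1$.
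\item[(F2)] $\rank(F_v)\le q^{b^2}$, since $F_v$ has at most this many distinct rows.
\item[(F3)] $|S(a,a')|\le b^2$. If $F(a,a')=0$, the set is empty. Otherwise it consists of the $v$ with $a_j(v)=a'_j(v)$ for some $j$, and each $j$ contributes fewer than $b$ of them.
\end{enumerate}

\begin{definition}[The Instance]\label{def:instance}
Let $X,Y$ be lists of elements of $G$, possibly with repetitions. The \emph{instance on $X,Y$} has rows $X\times\cA$ and columns $Y\times\cA$. In row $(x,a)$ and column $(y,a')$, the matrix $A$ equals $F(a,a')$, and the mask $W$ equals $1$ if and only if $(x,y)$ passes $S(a,a')$.
\end{definition}

We first show that this mask is always simple.

\begin{lemma}[The Mask Has a Cheap Protocol]\label{lem:protocol}
We have $2^{R(W)}\le k$. Moreover, there is a sum $Q$ of fewer than $k$ rectangles that has the same support as $W$. Given the tests, these rectangles can be listed in time $\poly(|X|,|Y|,K)$.
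\end{lemma}

\begin{proof}
The public coin is a uniform $c\in\F_q^b$. Alice sends the $b$ polynomials $\langle c,a_j\rangle$ and Bob sends the $b$ polynomials $\langle c,a'_j\rangle$. Both now know $p_j=\langle c,a_j-a'_j\rangle$ for every $j$.
\begin{itemize}
\item If some $p_j$ is the zero polynomial, Alice sends $a_j$ for the first such $j$. Bob accepts if $a_j=a'_j$.
\item Otherwise, let $S'$ be the set of $v\in[t]$ that are roots of some $p_j$, so $|S'|\le b^2$. Alice sends $\tau_v(x)$ for each $v\in S'$. Bob accepts if $(x,y)$ passes $S'$.
\end{itemize}
If Bob accepts in the first case, then $S(a,a')=\emptyset$. In the second case $S(a,a')\subseteq S'$. So Bob accepts only entries with $W=1$.

Now consider the nonzero vectors among $a_j(v)-a'_j(v)$ for $j\in[b]$ and $v\in[t]$, together with one nonzero coefficient vector of each nonzero $a_j-a'_j$. There are at most $2bt$ of them, so with probability at least $1-2bt/q\ge1/2$ none is orthogonal to $c$. In that event $p_j=0$ exactly when $a_j=a'_j$, and in the second case $S'=S(a,a')$. Bob's answer is then correct.

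The three messages contain at most $b^2$, $b^2$, and $3b^2$ field elements. Rounding each up to whole bits and adding Bob's answer gives $2^{R(W)}\le16q^{5b^2}\le k$. For fixed $c$, each of the at most $q^{5b^2}$ accepting transcripts defines a rectangle. Let $Q$ be the sum of these rectangles over all $c$. It has at most $q^{5b^2+b}<k$ terms, and they can be listed by running the protocol on every entry and every $c$.
\end{proof}

\begin{lemma}[Tiling $\rightarrow$ Completion]\label{lem:complete}
If $X\times Y$ has a tiling of size at most $q^6$, then
$$L^\star\big((x,a),(y,a')\big)=\sum_{v=1}^tP_v(x,y)\,F_v(a,a')$$
has rank at most $k$ and satisfies $W\circ L^\star=W\circ A$.
\end{lemma}

\begin{proof}
Since $L^\star=\sum_vP_v\otimes F_v$, (F2) gives $\rank(L^\star)\le q^{6+b^2}\le k$. Consider an entry with $W=1$. If $P_v(x,y)\ne0$, then $(x,y)$ fails test $v$. Hence $v\notin S(a,a')$, and so $F_v(a,a')=F(a,a')$. The entry therefore equals $F(a,a')\sum_vP_v(x,y)=F(a,a')$.
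\end{proof}

\subsection{From Completions Back to the Search Problem}

We next prove a converse to Lemma \ref{lem:complete}. We write $\pi=(a,a')$ for an element of $\cA^2$.

\begin{definition}[Splitting]\label{def:split}
For $X,Y\subseteq G$, a \emph{$(\delta,\Gamma)$-splitting} of $X\times Y$ is a family $(D_\pi)_{\pi\in\cA^2}$ of real $X\times Y$ matrices of rank at most $K$ such that
\begin{enumerate}
\item $\sum_\pi D_\pi=J$,
\item $|D_\pi(x,y)|\le\delta$ whenever $(x,y)$ passes $S(\pi)$, and
\item $\norm{D_\pi}_\infty\le\Gamma$, where $\Gamma=\infty$ is allowed.
\end{enumerate}
\end{definition}

\begin{lemma}[Completion $\rightarrow$ Splitting]\label{lem:extract}
Suppose that $\rank(L)<K$, $\norm{W\circ(A-L)}_\infty\le\delta$, and $\norm{A-L}_\infty\le\Gamma$ in the instance on $X,Y$. Then $X\times Y$ has a $(\delta,\Gamma)$-splitting.
\end{lemma}

\begin{proof}
Discard repetitions from $X$ and $Y$. For each $x$, the $K$ rows $(x,a)$ of $L$ are linearly dependent. Choose a unit vector $\theta_x\in\R^{\cA}$ with $\sum_a\theta_x(a)L((x,a),\cdot)=0$, and let $\theta'_x=F^{-1}\theta_x$. By (F1), all coordinates of $\theta_x$ and $\theta'_x$ lie in $[-1,1]$. Define
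$$D_{(a,a')}(x,y)=\theta_x(a)\,\theta'_x(a')\,\Big[F(a,a')-L\big((x,a),(y,a')\big)\Big].$$
When we sum over $a,a'$, the terms involving $L$ vanish, leaving $\theta_x^TF\theta'_x=1$. For fixed $a,a'$, the bracket is a constant matrix minus a submatrix of $L$, and the factor in front only scales rows. So the rank is at most $K$. Finally, the bracket is an entry of $A-L$, and this entry is revealed whenever $(x,y)$ passes $S(a,a')$.
\end{proof}

The next lemma extends any splitting to a pair of sets from a small family. The family is fixed in advance, and its size does not depend on $|G|$.

\begin{lemma}[Extending a Splitting]\label{lem:extend}
Every test system has a family $\cC$ of at most $2^{K^{13}}$ subsets of $G$ with the following property. If $X,Y$ are nonempty and $X\times Y$ has a $(\delta,\Gamma)$-splitting, then there are $X',Y'\in\cC$ with $X\subseteq X'$ and $Y\subseteq Y'$ such that $X'\times Y'$ has a $(K^7\delta,K^7\Gamma)$-splitting.
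\end{lemma}

\begin{proof}
Call $(\tau_v(x))_{v\in S(\pi)}$ the \emph{$\pi$-type} of $x$. By (F3) there are at most $q^{3b^2}\le K$ such types for each $\pi$. Whether $(x,y)$ passes $S(\pi)$ depends only on the $\pi$-types of $x$ and $y$.

\medskip\noindent\emph{The family.}
A \emph{frame} is an indexed list of vectors in $\R^{K^3+1}$. It has $K^3+1$ \emph{global} vectors and, for each $\pi$ and each $\pi$-type, $K$ \emph{local} vectors. This is at most $2K^4$ vectors in all. The vectors \emph{available} to $x\in G$ are the global ones and, for each $\pi$, the local ones belonging to the $\pi$-type of $x$. Let $B=3K^3$ and $e_\star=(0,\dots,0,1)$. The frame \emph{accepts} $x$ if $e_\star$ is a linear combination of weight at most $B$ of the vectors available to $x$. Let $\cC$ consist of the accepted sets of all frames.

\medskip\noindent\emph{Its size.}
A frame accepts $x$ if and only if $(e_\star,B)$ lies in the cone generated by the vectors $(\pm g,1)$ with $g$ available to $x$. Place $(e_\star,B)$ and all the vectors $(\pm g,1)$ in the columns of an $s\times s$ matrix, where $s=5K^4$, padding with zeros. By Carath\'eodory's theorem, a vector lies in a cone exactly when it is a non-negative combination of linearly independent generators. The signs of the minors of our matrix determine which sets of columns are independent, which of them span $(e_\star,B)$, and, by Cramer's rule, the signs of the coefficients. So they determine the accepted set. There are at most $4^s$ minors, each of degree at most $s$ in $s^2$ variables. Fact \ref{fact:warren} gives
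$$|\cC|\le(8e\cdot4^s/s)^{s^2}\le2^{2s^3}\le2^{K^{13}}.$$

\medskip\noindent\emph{The sets $X'$ and $Y'$.}
Write $D_\pi(x,y)=\langle u_\pi(x),w_\pi(y)\rangle$ with $u_\pi(x),w_\pi(y)\in\R^K$. Concatenating over the $K^2$ values of $\pi$ gives $u(x),w(y)\in\R^{K^3}$ with $\langle u(x),w(y)\rangle=1$ on $X\times Y$.

We build a frame from $u$. Its global vectors are a spanner of $\{(u(x),1):x\in X\}$. For each $\pi$ and each type, its local vectors are a spanner of the vectors $u_\pi(x)$ with $x\in X$ of that type, placed in block $\pi$ with zeros in all other coordinates. Unused slots hold zero vectors. Let $X'$ be the accepted set. For $x\in X$ we have $e_\star=(u(x),1)-(u(x),0)$. Expand the first term in the global vectors and the second, block by block, in the local vectors. By Fact \ref{fact:spanner} the weight is at most $2K^3+1\le B$. So $X\subseteq X'$. Define $Y'\supseteq Y$ from $w$ in the same way.

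\medskip\noindent\emph{The new splitting.}
For each $x\in X'$ fix a combination that witnesses acceptance, and write its local part as $-(\tilde u(x),0)$. Its global part is then $(\tilde u(x),1)$. Therefore:
\begin{enumerate}
\item[(i)] $\tilde u(x)$ is a combination of vectors $u(x')$, $x'\in X$, with coefficients summing to $1$.
\item[(ii)] Each block $\tilde u_\pi(x)$ is a combination of weight at most $B$ of vectors $u_\pi(x')$, where $x'\in X$ has the same $\pi$-type as $x$.
\end{enumerate}
Define $\tilde w(y)$ likewise, and let $\tilde D_\pi(x,y)=\langle\tilde u_\pi(x),\tilde w_\pi(y)\rangle$. This matrix has rank at most $K$. By (i), $\sum_\pi\tilde D_\pi(x,y)=\langle\tilde u(x),\tilde w(y)\rangle=1$. By (ii), $\tilde D_\pi(x,y)$ is a combination of weight at most $B^2\le K^7$ of entries $D_\pi(x',y')$, and each such $(x',y')$ passes $S(\pi)$ if $(x,y)$ does. Both bounds follow.
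\end{proof}

\subsection{Application to Exact Completion}

\begin{proof}[Proof of Theorem \ref{thm:prf}]
Suppose that such an algorithm exists, and fix a constant $b>6C$, so that $k^C<K$. We build a distinguisher contradicting Assumption \ref{as:prf}. Take a prime $q\in[\kappa^{c_0},2\kappa^{c_0}]$ and let $t=\lceil14\log K\rceil=O(\log\kappa)$. For large $\kappa$ we have $t\le\kappa$ and $q\ge4bt$. Let $G=\{0,1\}^t$, and let $(x,y)$ pass test $v$ if $x_v=y_v$.

Query the oracle on all strings $x0^{\kappa-t}$ to obtain a function $f:G\to\{0,1\}$. If $f$ is constant, accept. Otherwise let $X=f^{-1}(1)$ and $Y=f^{-1}(0)$, each padded with repetitions to length $2^t$. The instance on $X,Y$ has order $n=2^tK\in[K^{15},2K^{15}]$, which is $\poly(\kappa)$. Run the algorithm on it, and accept if the output has rank less than $K$ and cost at most $n^{-2}$.

Suppose that the oracle is pseudorandom and $f$ is not constant. Then $f$ has a formula with at most $q$ leaves. By \cite{KW90}, this formula partitions $X\times Y$ into at most $q$ rectangles, each labeled by a coordinate $v$ such that $x_v\ne y_v$ throughout the rectangle. Let $P_v$ be the sum of the rectangles labeled $v$. This is a tiling of size at most $q$, and the matrix $L^\star$ of Lemma \ref{lem:complete} is binary. Together with Lemma \ref{lem:protocol}, this shows that the promise of the theorem holds. So we accept with probability at least $2/3$.

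Conversely, suppose that we accept a non-constant $f$. Then $\norm{W\circ(A-L)}_\infty\le1/n\le K^{-15}$. By Lemmas \ref{lem:extract} and \ref{lem:extend}, there are $X'\supseteq X$ and $Y'\supseteq Y$ in $\cC$ such that $X'\times Y'$ has a $(K^{-8},\infty)$-splitting. A pair $(x,x)$ passes every test, so a point $x\in X'\cap Y'$ would give $1\le K^2\cdot K^{-8}$. Hence $X'$ and $Y'$ are disjoint. Since $X\cup Y=G$, it follows that $X=X'\in\cC$. A uniformly random $f$ is thus accepted with probability at most $(|\cC|+2)\cdot2^{-2^t}\le(2^{K^{13}}+2)\cdot2^{-K^{14}}=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eps}]
Use the same distinguisher with $b=36C$ and $\epsilon=n^{-4}$. When $OPT=0$, \eqref{eq:additive} gives cost at most $n^{-2}$. The output rank is at most $k^{2C}\epsilon^{-1/100}\le K^{1/3}\cdot2K^{3/5}<K$.
\end{proof}

\section{NP-Hardness from a Rank Gap over Finite Fields}\label{sec:np}

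Theorems \ref{thm:weights} and \ref{thm:bounded} both follow from the next theorem.

\begin{theorem}[3-SAT $\rightarrow$ Completion on a Simple Mask]\label{thm:gap}
There is a randomized algorithm that, given a 3-CNF formula $\phi$ on $\nu\ge2$ variables and an integer $b\ge3$, chooses a prime $q=\nu^{O(\log b)}$ and outputs an instance $(A,W)$ as in Definition \ref{def:instance}, of order $n=K^{15}$, in time $\poly(n)$. With $k,K$ as in \eqref{eq:params}:
\begin{enumerate}
\item If $\phi$ is satisfiable, then some $L^\star$ with $\rank(L^\star)\le k$ and $\norm{L^\star}_\infty\le k$ has $W\circ L^\star=W\circ A$.
\item If $\phi$ is unsatisfiable, then with probability at least $0.99$, every $L$ with $\rank(L)<K$ and $\norm{A-L}_\infty\le n^b$ has $\norm{W\circ(A-L)}_\infty>1/n$.
\end{enumerate}
\end{theorem}

Throughout this section we use the parameters
$$\rho=120b^4,\qquad h=\lceil\log(\rho+1)\rceil,\qquad d=5h,\qquad m=\sum_{i\le d}\binom{\nu}{i},\qquad t=m^2,$$
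and a prime $q\in[4bt,8bt]$. Since $\nu<m\le(\nu+1)^d$, we have $\nu<q=\nu^{O(\log b)}$.

Let $\Sym$ be the space of symmetric $m\times m$ matrices over $\F_q$, with the form $\langle E,H\rangle=\sum_{i,j}E_{ij}H_{ij}$. This form is nondegenerate because $q$ is odd.

\subsection{The Rank Gap}

Guruswami, Ren, and Tang \cite{GRT26} prove versions of the following lemma with $m=\nu^{O(\log\rho)}$ in characteristic two, and with $m=\nu^{O(\rho)}$ over any fixed finite field. We need the smaller size in large odd characteristic, so we include a proof. The moment matrix construction and the first step of its analysis follow their work.

\begin{lemma}\label{lem:moment}
In time $\poly(q)$ one can compute a basis of a subspace $\cM\subseteq\Sym$ such that:
\begin{enumerate}
\item If $\phi$ is satisfiable, then $zz^T\in\cM$ for some $z\in\F_q^m$ with $z_1=1$.
\item If $\phi$ is unsatisfiable, then every nonzero matrix in $\cM$ has rank greater than $\rho$.
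\end{enumerate}
\end{lemma}

\begin{proof}
Work with polynomials over $\F_q$ in $\xi_1,\dots,\xi_\nu$ modulo the relations $\xi_i^2=\xi_i$. Write $\xi^I=\prod_{i\in I}\xi_i$, and write $1_\alpha$ for the indicator polynomial of a partial assignment $\alpha$. Consider the linear functionals $\cL$ on polynomials of degree at most $2d$ such that $\cL(1_\alpha)=0$ whenever $\alpha$ sets at most $d$ variables and falsifies a clause. Let $\cM$ consist of their moment matrices $M=(\cL(\xi^{I\cup I'}))_{|I|,|I'|\le d}$, with the empty set listed first. A basis is found by linear algebra. Evaluation at a satisfying assignment proves the first claim.

Suppose that $\phi$ is unsatisfiable and $M\ne0$. Let $I$ be a smallest set with $\cL(\xi^I)\ne0$, and let $s=|I|\le2d$. Take the rows $T$ and the columns $I\setminus T$, where $T$ ranges over the subsets of $I$ of size $\lfloor s/2\rfloor$. By minimality of $I$, this submatrix of $M$ is diagonal and nonsingular. So $\rank(M)\ge\binom{s}{\lfloor s/2\rfloor}\ge2^{\lfloor s/2\rfloor}$, and we are done if $s\ge2h$.

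Assume that $s<2h$. Call $\alpha$ \emph{live} if $\cL(1_\alpha)\ne0$. Setting the variables of $I$ to $1$ gives a live assignment. We claim that every live $\alpha$ on at most $d-3$ variables has two conflicting live extensions, each setting at most three more variables. For each clause, $1_\alpha$ is the sum of the indicators of the extensions of $\alpha$ to the variables of that clause. One of these extensions is live, and so it satisfies the clause. Choose one for each clause. If no two of them conflicted, their union would satisfy $\phi$. This proves the claim.

Applying the claim for $h$ rounds gives $2^h$ pairwise conflicting live assignments, each on at most $s+3h\le d$ variables. The matrix $(\cL(1_\alpha1_{\alpha'}))$ indexed by them is diagonal and nonsingular. It equals $V^TMV$, where the columns of $V$ are the coefficient vectors of the $1_\alpha$. Thus $\rank(M)\ge2^h>\rho$.
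\end{proof}

\subsection{The Test System and the Satisfiable Case}

Let $G=\F_q^m\times\cM^\perp$, an additive subgroup of $\F_q^m\times\Sym$. Fix a non-square $\eta\in\F_q$, and define on $\F_q^m\times\Sym$ the function
$$\Delta(\ell,H)=\ell\ell^T-H-\eta\,e_1e_1^T .$$
There is one test for each $(i,j)\in[m]^2$, and we number the tests $1,\dots,t$ in lexicographic order. A pair $(x,y)$ passes test $(i,j)$ if $\Delta(x-y)_{ij}=0$. This is a test system, with $\tau_{(i,j)}(\ell,H)=(\ell_i,\ell_j,H_{ij})$.

\begin{lemma}[Satisfying Assignment $\rightarrow$ Tiling]\label{lem:yes}
If $\phi$ is satisfiable, then $G\times G$ has a tiling of size at most $q^6$ with entries in $\{-1,0,1\}$.
\end{lemma}

\begin{proof}
Take $z$ from Lemma \ref{lem:moment}. Let $\sigma_v$ be the sum of $z_iz_j\Delta_{ij}$ over the first $v$ tests, viewed as a function on $G$. Then $\sigma_0=0$. Since $H\in\cM^\perp$ and $\eta$ is a non-square,
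$$\sigma_t(\ell,H)=\langle z,\ell\rangle^2-\langle zz^T,H\rangle-\eta=\langle z,\ell\rangle^2-\eta\ne0 .$$
If test $v\ge1$ is $(i,j)$, then
$$\sigma_v(\ell,H)=\Big(\sum_{i'<i}z_{i'}\ell_{i'}\Big)\langle z,\ell\rangle+(z_i\ell_i)\Big(\sum_{j'\le j}z_{j'}\ell_{j'}\Big)-\Big(\sum_{(i',j')\le(i,j)}z_{i'}z_{j'}H_{i'j'}\Big)-\eta .$$
This is a function of five linear forms. Let $N_v(x,y)$ be $1$ if $\sigma_v(x-y)\ne0$, and $0$ otherwise. Row $x$ of $N_v$ depends only on the values of the five forms at $x$, so $N_v$ has real rank at most $q^5$.

Set $P_v=N_v-N_{v-1}$. Then $\sum_vP_v=N_t-N_0=J$. If $(x,y)$ passes test $v$, then $\sigma_v(x-y)=\sigma_{v-1}(x-y)$, so $P_v(x,y)=0$. The size is at most $2tq^5\le q^6$.
\end{proof}

\subsection{The Unsatisfiable Case}

In this subsection $\phi$ is unsatisfiable. We define a linear functional $\psi$ on complex functions on $G$ that imitates an average over points with $\Delta=0$.

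For $g\in\F_q^m$ and $E\in\Sym$, let $\chi_{g,E}(\ell,H)=\omega^{\langle g,\ell\rangle+\langle E,H\rangle}$, a character of $\F_q^m\times\Sym$. Every character of $G$ is the restriction of some $\chi_{g,E}$. Two restrictions $\chi_{g,E}$ and $\chi_{g',E'}$ coincide exactly when $g=g'$ and $E-E'\in\cM$. Define the \emph{rank} of a character $\chi$ of $G$ to be the least rank of a matrix $E$ that represents it.

By Lemma \ref{lem:moment}, a character of $G$ has at most one representation $\chi_{g,E}$ with $\rank(E)\le\rho/2$. If $\chi$ has one, set
\begin{equation}\label{eq:psi}
\psi(\chi)=\E_{\ell\in\F_q^m}\ \chi_{g,E}\big(\ell,\ \ell\ell^T-\eta\,e_1e_1^T\big).
\end{equation}
Otherwise set $\psi(\chi)=0$. Extend $\psi$ linearly. By Fact \ref{fact:gauss},
\begin{equation}\label{eq:decay}
\psi(1)=1\qquad\text{and}\qquad|\psi(\chi)|\le q^{-\rank(\chi)/2}\quad\text{for every character }\chi.
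\end{equation}

For a set $S$ of tests, let $f_S(\ell,H)$ be $1$ if $\Delta(\ell,H)_{ij}\ne0$ for some $(i,j)\in S$, and $0$ otherwise.

\begin{lemma}[Small Sets of Tests Appear to Pass]\label{lem:local}
If $|S|\le b^2$, then $|\psi(\chi f_S)|\le K^{-29b}$ for every character $\chi$ of $G$.
\end{lemma}

\begin{proof}
The function $f_S$ is a $0/1$ function of the $3|S|$ coordinates $(\ell_i,\ell_j,H_{ij})_{(i,j)\in S}$. Its Fourier expansion over $\F_q^{3|S|}$ gives an identity
$$f_S=\sum_sc_s\,\chi_{g_s,E_s}\qquad\text{on all of }\F_q^m\times\Sym .$$
By Parseval and Cauchy--Schwarz, $\sum_s|c_s|\le q^{3b^2/2}$. Each $E_s$ is a linear combination of the matrices $e_ie_j^T+e_je_i^T$ with $(i,j)\in S$, so $\rank(E_s)\le2b^2$.

Suppose first that $\chi$ is represented by $\chi_{g,E}$ with $\rank(E)\le\rho/2-2b^2$. Then every $E+E_s$ has rank at most $\rho/2$, so \eqref{eq:psi} applies to each term $\chi_{g+g_s,E+E_s}$ of $\chi f_S$. Summing over $s$,
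$$\psi(\chi f_S)=\E_\ell\ (\chi_{g,E}\,f_S)\big(\ell,\ \ell\ell^T-\eta\,e_1e_1^T\big)=0,$$
because $\Delta$ vanishes at these points.

Otherwise $\rank(\chi)>\rho/2-2b^2$. By subadditivity of rank, every $\chi\cdot\chi_{g_s,E_s}$ then has rank greater than $\rho/2-4b^2$. By \eqref{eq:decay},
$$|\psi(\chi f_S)|\le q^{3b^2/2}\cdot q^{2b^2-\rho/4}\le q^{4b^2-30b^4}\le K^{-29b}.$$
\end{proof}

\begin{lemma}[No Splitting on Dense Sets]\label{lem:dense}
Let $X',Y'\subseteq G$ have densities $\mu,\mu'\ge3/4$. If $X'\times Y'$ has a $(\delta,\Gamma)$-splitting, then
$$K^3\big(\delta+K^{-29b}\,\Gamma\big)\ge3/8 .$$
\end{lemma}

\begin{proof}
For a real $G\times G$ matrix $Z$ and a character $\chi$ of $G$, define
$$Z[\chi]=\E_{x,y\in G}\Big[Z(x,y)\,\overline{\chi(x-y)}\Big]\qquad\text{and}\qquad\Psi(Z)=\sum_\chi\psi(\chi)\,Z[\chi].$$
The numbers $Z[\chi]$ are the diagonal entries of $Z/|G|$ in the orthonormal Fourier basis. Their absolute values therefore sum to at most the nuclear norm of $Z/|G|$, and so
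\begin{equation}\label{eq:nuclear}
\sum_\chi|Z[\chi]|\le\sqrt{\rank(Z)}\cdot\frac{\norm{Z}_F}{|G|}\le\sqrt{\rank(Z)}\cdot\norm{Z}_\infty .
\end{equation}

Extend each $D_\pi$ by zeros to $G\times G$. Their sum is the rectangle $Z_0$ with sides $X'$ and $Y'$. We have $Z_0[1]=\mu\mu'\ge9/16$. By Cauchy--Schwarz and Parseval,
$$\sum_{\chi\ne1}|Z_0[\chi]|\le\sqrt{\mu(1-\mu)\,\mu'(1-\mu')}\le3/16 .$$
With \eqref{eq:decay}, this gives $|\Psi(Z_0)|\ge3/8$.

Now fix $\pi$ and let $S=S(\pi)$. Write $D_\pi=D^{\rm pass}+D^{\rm fail}$, where $D^{\rm fail}(x,y)=D_\pi(x,y)f_S(x-y)$. The matrix $1-f_S(x-y)$ has at most $K$ distinct rows, one for each $\pi$-type. So $D^{\rm pass}$ has rank at most $K^2$. Its entries are at most $\delta$ in absolute value, so \eqref{eq:decay} and \eqref{eq:nuclear} give $|\Psi(D^{\rm pass})|\le K\delta$.

For the other part, expand $f_S=\sum_\zeta\hat f_S(\zeta)\,\zeta$ in the characters of $G$. Then $D^{\rm fail}[\chi]=\sum_\zeta\hat f_S(\zeta)D_\pi[\chi\bar\zeta]$. Substituting $\chi\zeta$ for $\chi$,
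$$\Psi(D^{\rm fail})=\sum_\chi\sum_\zeta\hat f_S(\zeta)\,\psi(\chi\zeta)\,D_\pi[\chi]=\sum_\chi\psi(\chi f_S)\,D_\pi[\chi].$$
By (F3), Lemma \ref{lem:local}, and \eqref{eq:nuclear}, this has absolute value at most $K^{-29b}\sqrt K\,\Gamma$. Summing both bounds over the $K^2$ values of $\pi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Compute a basis of $G$, and draw lists $X$ and $Y$ of $K^{14}$ independent uniform elements each. Output the instance on $X,Y$, which has order $n=K^{15}$.

If $\phi$ is satisfiable, restrict the tiling of Lemma \ref{lem:yes} to $X\times Y$ and apply Lemma \ref{lem:complete}. The entries of $L^\star$ are at most $t\le k$ in absolute value.

Suppose that $\phi$ is unsatisfiable. The family $\cC$ of Lemma \ref{lem:extend} does not depend on the sample. So the probability that some member of $\cC$ with density below $3/4$ contains $X$ or $Y$ is at most $2\cdot2^{K^{13}}(3/4)^{K^{14}}<0.01$. Assume that this does not happen, and suppose that some $L$ violates the second claim. By Lemma \ref{lem:extract}, $X\times Y$ has a $(K^{-15},K^{15b})$-splitting. By Lemma \ref{lem:extend}, there is then a $(K^{-8},K^{15b+7})$-splitting on two sets of density at least $3/4$. Lemma \ref{lem:dense} gives $3/8\le K^{-5}+K^{10-14b}$, which is false.
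\end{proof}

\subsection{Applications of the Gap Theorem}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Apply Theorem \ref{thm:gap} with $b=6C+1$. Then $n=\poly(\nu)$, $k^C<K$, and $n^C+1\le n^b$. Lemma \ref{lem:protocol} gives $2^{R(W)}\le k$. If $\phi$ is satisfiable, the promise holds, and the algorithm finds a matrix with the stated guarantees with probability at least $2/3$. Any such matrix has $\norm{A-L}_\infty\le n^b$ and $\norm{W\circ(A-L)}_\infty\le1/n$. So if $\phi$ is unsatisfiable, then with probability at least $0.99$ no such matrix exists. Checking the output places 3-SAT in $\mathsf{BPP}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
Apply Theorem \ref{thm:gap} with $b=6C+1$, take $Q$ from Lemma \ref{lem:protocol}, and use the weights
$$W'=J+n^{b+1}Q .$$
This is a sum of at most $k$ non-negative rank-one matrices, with positive integer entries bounded by $\poly(n)$. Its entries are at least $n^{b+1}$ where $W=1$, and equal to $1$ where $W=0$. Run the algorithm on $(A,W',k)$, and accept if its output has rank less than $K$ and cost at most $n^{2b}$.

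If $\phi$ is satisfiable, then $L^\star$ errs only on entries of weight $1$, and by at most $k+1\le n$ on each. So $OPT\le n^4$. Since $k^C<K$ and $n^{C+4}\le n^{2b}$, we accept with probability at least $2/3$.

Conversely, if $L$ has cost at most $n^{2b}$, then every entry of $W'\circ(A-L)$ is at most $n^b$ in absolute value. Hence $\norm{A-L}_\infty\le n^b$ and $\norm{W\circ(A-L)}_\infty\le1/n$. So an unsatisfiable $\phi$ is accepted with probability at most $0.01$, and 3-SAT is in $\mathsf{BPP}$.

For the last claim, we may assume that $\gamma<1$ and that $\nu$ is large. Take $b=\lceil(\log\nu)^{1/\gamma}\rceil$. Keep the constant $b_0=6C+1\le b$ in place of $b$ in the definition of $W'$ and in the cost threshold. Then $n=2^{\poly(\log\nu)}$ and $\log q=O(\log b\log\nu)=O(b^\gamma\log b)$. By \eqref{eq:params},
$$\frac{(\log k)^{3/2-\gamma}}{\log K}=\frac{(6b^2\log q)^{3/2-\gamma}}{b^3\log q}=O\big(b^{-2\gamma}\sqrt{\log q}\,\big)=o(1).$$
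An output of rank $2^{(\log k)^{3/2-\gamma}}$ thus has rank less than $K$, and the same test decides 3-SAT in randomized quasi-polynomial time.
\end{proof}

\section{Open Questions}\label{sec:open}

We have shown that simple weights do not allow relative error with polynomial rank, but we have not determined the best possible rank. Our masks are covered by fewer than $k$ rectangles on each of which $A$ is constant. The protocol of Aho, Ullman, and Yannakakis \cite{AUY83} completes any such instance with rank $2^{O(\log^2k)}$. Can the exponent $3/2$ be raised to $2$ for these instances? Can low-rank weights with no small non-negative factorization force exponential rank?

It would also be interesting to prove Theorem \ref{thm:prf} under a worst-case assumption. Our reduction from 3-SAT uses the bound on the entries only in Lemma \ref{lem:dense}. Positive weights enforce this bound, while a mask does not.

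Finally, our masks use $\Theta(\log k)$ bits of communication. Does constant one-sided communication complexity always allow relative error with rank linear in $k$?

\end{document}
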